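# Minimum Propagation Time in Undirected Networks Has a Constant-Factor Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seeding campaign is described by its budget, its expected coverage and its duration. The MINTIME problem of Goyal, Bonchi, Lakshmanan and Venkatasubramanian fixes the first two and minimizes the third. They showed that in directed networks no amount of extra time can replace a logarithmic overrun of the budget.

We prove that a constant factor of extra time suffices in undirected networks with persistent influence. This class includes the discrete and continuous-time SI models. Our algorithm respects the budget $k$ exactly and reaches expected coverage $\eta-\epsilon$ within an absolute constant times the optimal time for coverage $\eta$. The constant does not depend on $\epsilon$, which may be any inverse polynomial. The shortfall disappears unless $\eta$ is within $3\epsilon$ of an integer. For the one-shot independent cascade model, a constant number of repetitions gives the same guarantee. The main tool is a packing inequality for first-passage percolation.

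**Keywords:** Social influence · MINTIME · Approximation algorithms · $k$-center · First-passage percolation

## 1 Introduction

Influence maximization asks for $k$ seeds that activate as many users as possible in expectation (Kempe et al. 2003). Goyal et al. (2013) made time the objective. Their problem, MINTIME, asks for $k$ seeds that reach expected coverage $\eta$ as early as possible. They attain the optimal time and coverage $\eta-\epsilon$ using $(1+\ln(\eta/\epsilon))k$ seeds. They also show that on directed networks a logarithmic overrun remains necessary even if time is unlimited.

One would like an approximation algorithm in the ordinary sense, which keeps the constraints and pays only in the objective. For undirected networks with deterministic propagation such an algorithm exists, because the problem is then $k$-center with outliers (Charikar et al. 2001). We ask whether this survives random propagation.

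The obstacle is that the optimum may be very reliable. Suppose $m$ of its seeds each reach a large community independently with probability $1/2$. Then it misses the community with probability $2^{-m}$. A solution that keeps only one of these routes needs about $m$ times as long to be equally reliable, and $m$ can be of order $\log(n/\epsilon)$. A constant-factor algorithm must preserve the exponent of such failure probabilities for all nodes at once, without an extra seed.

### 1.1 Our Contributions

- We give a constant-factor approximation for MINTIME on undirected networks with persistent delays (Section 5, Theorem 4). The factor is independent of the network, the delay distributions, $k$, $\eta$ and $\epsilon$.

- For arbitrary independent delays, including the independent cascade (IC) model, we find $k$ seeds whose coverage after a constant number of repeated cascades matches the optimal coverage of one cascade (Section 5, Theorem 3). The guarantee can also be given for each node separately.

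- We prove a packing inequality that relates the reliability with which seeds reach well-separated nodes to the number of seeds (Section 4, Theorem 1). It lets the algorithm pay for placing seeds directly on those nodes.

- We observe that no time factor is achievable if either undirectedness or persistence is dropped, and that no factor below 2 is achievable with both (Section 5, Theorem 2).

Our constant is large, and we have not tried to optimize it. Section 2 fixes the model, Section 3 reviews earlier work, and Section 6 lists open questions.

## 2 Preliminaries

Let $G=(V,E)$ be an undirected graph on $n$ nodes. Each edge $e$ has an independent random *delay* $X_e\in[0,\infty]$, which we can sample. Let $d$ be the resulting shortest-path distance. A seed set $S$ activates $v$ at time $d(S,v)$, so its coverage at time $T$ is
$$\sigma^T(S)=\sum_v\Pr[d(S,v)\le T].$$
The IC model with symmetric probabilities is the case where $X_e=1$ with probability $p_e$ and $X_e=\infty$ otherwise.

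Delays are *persistent* ("new better than used") if
$$\Pr[X_e>a+b]\le\Pr[X_e>a]\Pr[X_e>b]\qquad(a,b\ge0).$$
Geometric delays are persistent. They describe the variant of IC in which an active node tries again at every step. Exponential, Rayleigh and deterministic delays are persistent too. One-shot IC with $0<p_e<1$ is not.

**Problem (MINTIME).** Given an integer $k$ and a threshold $\eta\in[1,n]$, find $S$ with $|S|\le k$ that minimizes the time $T$ at which $\sigma^T(S)\ge\eta$. We denote the optimal time by $T^*$.

Fix $T$. A *wave* draws fresh delays and replaces a set $A$ by $\Pi(A)=\{v:d(A,v)\le T\}$. Let $\Pi^j(A)$ be the result of $j$ successive independent waves. Define
$$q_j(A,B)=\Pr[\Pi^j(A)\cap B=\emptyset],\qquad p_j=1-q_j,\qquad F_j=-\ln q_j,$$
and $\sigma_j(S)=\sum_vp_j(S,v)$. Thus $\sigma_1=\sigma^T$. We identify nodes with singletons and write $A-y$ for $A\setminus\{y\}$. For a vector $z$, we write $z(A)=\sum_{a\in A}z_a$, and $z|_A$ for $z$ with the coordinates outside $A$ set to zero.

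Harris's (1960) inequality says that increasing functions of independent variables are positively correlated. We use the following facts throughout.

- **(P1)** $F_j(A,B)$ is symmetric in $A,B$ and nondecreasing in $j,A,B$. For symmetry, reverse the order of the waves.
- **(P2)** $F_j(A,B\cup B')\le F_j(A,B)+F_j(A,B')$, by Harris's inequality.
- **(P3)** $\Pi^{i+j}(A)$ contains independent copies of $\Pi^i(A)$ and $\Pi^j(A)$. Hence $F_{i+j}\ge F_i+F_j$.
- **(P4)** $p_{i+j}(A,D)\ge p_i(A,B)\min_{b\in B}p_j(b,D)$.

**Lemma 1.** *For persistent delays, $\Pr[d(S,v)\le jT]\ge p_j(S,v)$.*

**Proof.** Condition on the set $W$ of nodes active at some time $a$ and on the delays inside $W$. For an edge $uv$ leaving $W$, we learn only that $X_{uv}>a-d(S,u)$. Edges outside $W$ are unconstrained. The remaining delays are therefore independent, and by persistence each is stochastically at most a fresh delay. So the active set at time $a+T$ stochastically contains $\Pi(W)$. Induction on $j$ finishes the proof. ∎

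## 3 Related Work

The closest work is Goyal et al. (2013), described above. Influence with delays has also been studied at a fixed deadline, where greedy selection obtains a $1-1/e$ fraction of the optimal coverage (Chen et al. 2012; Gomez-Rodriguez and Schölkopf 2012; Du et al. 2013). Lu et al. (2014) minimize diffusion time through a $k$-center problem on expected delays, which does not account for parallel routes. For undirected IC, Khanna and Lucier (2014) improve on $1-1/e$, and Schoenebeck and Tao (2020) prove APX-hardness. We know of no earlier constant-factor guarantee for MINTIME with random propagation.

For $k$-center with outliers, Charikar et al. (2001) give a 3-approximation. Chakrabarty et al. (2016) and Harris et al. (2017) give 2-approximations. The latter paper also introduces per-node coverage probabilities, and step 5 of Algorithm 1 follows its filtering procedure. Scanning nodes by priority goes back to Plesník (1987). We also use the round-or-cut method (Carr et al. 2000) and pipage rounding (Ageev and Sviridenko 2004; Calinescu et al. 2011).

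Theorem 1 is inspired by Lemma 2 of Kozma and Nitzan (2024). For bond percolation, that lemma gives
$$\sum_{y\in Y}\Pr[o\leftrightarrow y\mid y\not\leftrightarrow Y-y]\le\Pr[o\leftrightarrow Y].$$
Its proof uses a conditional correlation inequality for whole clusters. We must handle deadlines, and we use only Harris's inequality. Lemma 3 is in the spirit of Talagrand's (1995) concentration inequalities, and we prove it by Marton's (1996) coupling method.

## 4 A Packing Inequality

Write $f=15F_1$ and $\Phi=F_{30}$. Let $Y\subseteq V$ be such that
$$\beta_y:=\Phi(y,Y-y)<\infty\quad\text{for every }y\in Y,$$
and put $b_y=1+\beta_y$. For each $y\in Y$, let $N_y$ be any set with
$$\{o:f(y,o)\ge4b_y\}\subseteq N_y\subseteq\{o:f(y,o)\ge3b_y\}.$$
In particular $y\in N_y$. Put $N=\bigcup_yN_y$ and $\psi(o)=\min\{\tfrac12,\,2p_1(o,Y)\}$.

**Theorem 1.** *The sets $N_y$ are disjoint, and every $O\subseteq V$ satisfies*
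$$\sum_{y\in Y}\Big(1-e^{\beta_y}q_1(y,O)-|O\cap N_y|\Big)_+\le\sum_{o\in O\setminus N}\psi(o).$$

Informally, suppose $O$ reaches $y$ more reliably than the rest of $Y$ does. Then either $O$ has a seed in $N_y$, or $y$ can be paid for by seeds outside $N$, each of which gives up at most half its mass.

The proof needs two lemmas. The first says that two sets fail almost independently unless they are likely to reach each other.

**Lemma 2.** *For all $U,U',A\subseteq V$,*
$$q_1(U\cup U',A)\,q_2(U,U')\le q_1(U,A)\,q_1(U',A).$$

**Proof.** For $W\subseteq V$, let $g(W)=q_1(U',W)$. Let $\bar q(W)$ be the probability that $G-W$ has no path of length at most $T$ from $U'$ to $A$. This event and $\{d(U',W)>T\}$ both increase with the delays, and together they imply $d(U',A)>T$. Harris's inequality gives $\bar q(W)g(W)\le q_1(U',A)$.

Now draw one set of delays. Let $B=\Pi(U)$, and let $\mathcal E$ be the event $d(U\cup U',A)>T$. Both $\mathbf 1_{\mathcal E}$ and $g(B)$ increase with the delays, and $\mathbb E\,g(B)=q_2(U,U')$. The event $B=W$ depends only on edges that meet $W$. Hence
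$$\Pr[\mathcal E]\,q_2(U,U')\le\mathbb E[\mathbf 1_{\mathcal E}\,g(B)]\le\sum_{W\cap A=\emptyset}\Pr[B=W]\,\bar q(W)g(W)\le q_1(U,A)\,q_1(U',A).\qquad∎$$

By (P3), $15F_2(y,Y-y)\le\beta_y$. Applying Lemma 2 to one node at a time therefore gives
$$f(J,A)\ge\sum_{y\in J}\big(f(y,A)-\beta_y\big)\qquad(J\subseteq Y,\ A\subseteq V).\tag{1}$$

The second lemma is proved in Appendix A.

**Lemma 3.** *Let $h:2^J\to[0,\infty)$ be monotone and subadditive, with $J$ finite. Suppose that $0<\tau_j\le1/4$ and $h(\{j\})\le\ln(1/\tau_j)$ for all $j\in J$. If $R\subseteq J$ omits each $j$ independently with probability at most $\tau_j$, then $\mathbb E\,e^{-h(R)}\le e^{-h(J)/2}$.*

**Proof of Theorem 1.**

*Step 1: gluing.* We claim that
$$\Phi(y,D)\le\beta\ \text{ and }\ f(a,D)\ge1+\beta\text{ for all }a\in A\quad\Longrightarrow\quad f(y,A)\le2\beta.\tag{2}$$
Put $u=e^{-\beta}$. By (P3) and (P4), $1-u\ge(1-e^{-f(y,A)})(1-u/e)$. On the other hand, $(1-u^2)(1-u/e)\ge1-u$ for $u\in[0,1]$. So $e^{-f(y,A)}\ge u^2$, which proves (2).

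For distinct $y,j\in Y$, taking $D=\{j\}$ in (2) gives
$$f(y,N_j)\le2\beta_j.\tag{3}$$
If $\beta_j\le\beta_y$, a common node of $N_y$ and $N_j$ would give $3b_y\le2\beta_j$, which is impossible. So the sets $N_y$ are disjoint.

*Step 2: the other sets $N_j$ contribute little to $y$.* Let $\Lambda$ be the union of 15 independent copies of $\Pi(y)$. Let $J(\Lambda)$ be the set of $j\in Y-y$ such that $N_j$ meets $\Lambda$. By (1),
$$f(\Lambda,Y-y)\ge\sum_{j\in J(\Lambda)}2b_j.$$
Let $R\subseteq Y-y$ omit each $j$ independently with probability $\tau_j=e^{-2b_j}<1/4$. Put $h(R)=f(y,\bigcup_{j\in R}N_j)$. Then
$$e^{-\beta_y}\le\mathbb E\,e^{-f(\Lambda,Y-y)}\le\mathbb E\prod_{j\in J(\Lambda)}\tau_j=\mathbb E\,e^{-h(R)}.$$
For the equality, note that both sides are the probability that $\Lambda$ misses every $N_j$ with $j\in R$. By (P2) and (3), Lemma 3 applies, and it gives
$$f(y,N\setminus N_y)\le2\beta_y.\tag{4}$$

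*Step 3: nodes well connected to $Y$ contribute little.* Let $A_y=\{o\notin N:f(o,Y)>5b_y\}$. Each $o\in A_y$ has $f(o,y)<4b_y$, so $f(o,Y-y)>b_y$ by (P2). By (2),
$$f(y,A_y)\le2\beta_y.\tag{5}$$

*Step 4: summing over scales.* Let $Y^*$ consist of the $y\in Y$ with $O\cap N_y=\emptyset$ and $u_y:=1-e^{\beta_y}q_1(y,O)>0$. Only these nodes contribute to the left side of the theorem. For $\lambda\ge1$, put
$$Y_\lambda=\{y\in Y^*:b_y\le\lambda\},\qquad O_\lambda=\{o\in O\setminus N:f(o,Y)\le5\lambda\}.$$
For $y\in Y_\lambda$, we have $O\subseteq O_\lambda\cup A_y\cup(N\setminus N_y)$. Hence $f(y,O_\lambda)\ge f(y,O)-4\beta_y$ by (4) and (5). Also $F_1(y,O)\ge\beta_y+u_y$, so
$$f(y,O)-5\beta_y\ge10\beta_y+15u_y\ge10u_yb_y.$$
Now (1) and (P2) give
$$10\sum_{y\in Y_\lambda}u_yb_y\le f(Y_\lambda,O_\lambda)\le\sum_{o\in O_\lambda}f(o,Y).$$
Integrating over $\lambda\in[1,\infty)$ against $d\lambda/\lambda^2$ yields
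$$10\sum_{y\in Y^*}u_y\le\sum_{o\in O\setminus N}\min\{5,f(o,Y)\}.$$
Finally, $\min\{5,f(o,Y)\}\le10\psi(o)$, because $-\ln(1-p)\le4p/3$ for $p\le1/4$. ∎

## 5 MINTIME

We begin with the limits on what can be achieved.

**Theorem 2.** *Let $\epsilon>0$ be a sufficiently small constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds at most $k$ seeds with $\sigma^{\alpha T^*}(S)\ge\eta-\epsilon$ in any of these settings:*

1. *undirected networks with persistent delays, for $\alpha<2$;*
2. *directed networks with persistent delays, for any $\alpha$;*
3. *undirected networks under one-shot IC, for any $\alpha$.*

For the positive results, put $C=3\cdot10^5$ and let $0<\epsilon\le1/3$. The algorithms use $\mathrm{poly}(n,1/\epsilon)$ samples and arithmetic operations, and succeed with high probability.

**Theorem 3.** *Consider an undirected network with arbitrary independent delays, and a deadline $T$.*

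1. *If some set of at most $k$ seeds has $\sigma^T\ge\eta$, we can find $S$ with $|S|\le k$ and $\sigma_C(S)\ge\eta-\epsilon$.*
2. *Suppose numbers $\theta_v$ are given, and some random set $O$ of at most $k$ seeds has $\mathbb E\,q_1(v,O)\le\theta_v$ for all $v$. Then we can sample $S$, with $|S|\le k$ always, such that $\mathbb E\,q_C(v,S)\le\theta_v+\epsilon$ for all $v$.*

Under IC, the union of $C$ samples contains edge $e$ with probability at most $Cp_e$. So the set in part 1 also reaches coverage $\eta-\epsilon$ by time $CT$ in a single cascade with probabilities $\min\{1,Cp_e\}$.

**Theorem 4.** *Consider an undirected network with persistent delays. Given $T\ge T^*$, we can find $S$ with*
$$|S|\le k\qquad\text{and}\qquad\sigma^{CT}(S)\ge\eta-\epsilon.$$
*Moreover, at least one of the following holds:*

- *$\sigma^{2CT}(S)\ge\eta$;*
- *there is a set $A$ with $\big||A|-\eta\big|<3\epsilon$, all of which is active at time $CT$ with probability at least $1-2\epsilon$.*

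For integer $\eta$, therefore, either the expected coverage reaches $\eta$ or at least $\eta$ nodes are active with probability at least $1-2\epsilon$.

The value $T^*$ need not be known. With integer delays, try $T=0,1,2,4,\dots$ until the algorithm succeeds. With real delays, double from a positive lower bound on $T^*$. This costs a further factor of 2 in time and logarithmically many calls.

### 5.1 Inapproximability Proofs

**Proof of Theorem 2.** For claim 1, take unit delays and $\eta=n$. A set that achieves the coverage before time 2 is a dominating set, and if a dominating set of size $k$ exists then $T^*\le1$.

For claim 2, use the construction of Goyal et al. Given a Set Cover instance with $m$ elements, draw a unit-delay arc from each set to each of its elements. A choice of $k$ seeds activates $k+m$ nodes, at any time, only if it contains a cover. A cover of size $k$ achieves this at time 1.

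For claim 3, run the algorithm with $\eta=1,1+\epsilon,1+2\epsilon,\dots$. One of the outputs has final spread within $2\epsilon$ of the maximum, which is at least 1. Sampling identifies a nearly best output. For small $\epsilon$, this contradicts the APX-hardness of influence maximization under undirected IC (Schoenebeck and Tao 2020). ∎

### 5.2 Rounding a Fractional Solution

A fractional solution consists of seed masses $z\in[0,1]^V$ and claimed failure probabilities $L\in(0,1]^V$. For a nonnegative vector $w$, define
$$c_v(w)=\mathbb E\min\{1,w(\Pi(v))\}.$$
This function is concave and subadditive in $w$, and $c_v(w)\le\sum_ow_op_1(v,o)$. We require
$$1-L_v\le c_v(z)\qquad\text{for all }v.\tag{6}$$

Put $\delta=1/600$, $t=10^4$ and $r_v=\ln(1/L_v)$. The freedom left in the following steps allows them to be carried out with estimates.

**Algorithm 1 (Round).**

1. Start with $Y_0=\emptyset$, and scan $H=\{v:L_v\le1/10\}$ in nondecreasing order of $L_v$. Either add $v$ to $Y_0$, which is allowed if $\Phi(v,Y_0)\le r_v/40$, or skip it, which is allowed if $\Phi(v,Y_0)\ge r_v/50$.
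2. Start with $Y=\emptyset$, and scan $Y_0$ in the reverse order. Either add $y$ to $Y$, which is allowed if $\Phi(y,Y)\le r_y/5$, or skip it, which is allowed if $\Phi(y,Y)\ge r_y/10$.
3. Define $\beta_y,N_y,N,\psi$ as in Section 4. For $y\in Y$, choose $x_y\in[0,1]$ with $x_y\ge\min\{1,z(N_y)\}$ and $1-x_y\le e^{\beta_y}L_y$.
4. Set $z'_o=0$ for $o\in N$. For other $o$, choose $z'_o$ between $(1-\psi(o))z_o$ and $z_o$.
5. Choose sets $M_v$ with $\{o:p_1(v,o)\ge\delta\}\subseteq M_v\subseteq\{o:p_1(v,o)\ge\delta/2\}$. Scan $V$ in nonincreasing order of $z'(M_v)$, and make $M_v$ a *group* if it is disjoint from all earlier groups. Make each remaining node a singleton group.
6. Form a random set $R$. Each $y\in Y$ joins it with probability $x_y$. Each group $g$ contributes, with probability $\min\{1,z'(g)\}$, one node drawn proportionally to $z'$. All these choices are independent.

**Lemma 4.** *If (6) holds, then $\mathbb E\,q_C(v,R)\le L_v$ for every $v$.*

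**Proof.** We first establish three facts about $R$.

*Nodes of $Y_0$ have backups.* Steps 1 and 2 and (P2) give $\beta_y\le r_y/40+r_y/5\le r_y/4$ for $y\in Y$. In particular $\beta_y$ is finite, and
$$1-x_y\le L_y^{3/4}<1/4.\tag{7}$$
Step 1 also gives $\Phi(y,j)\le\min\{r_y,r_j\}/40$ for distinct $y,j\in Y_0$. For $y\in Y_0$, apply Lemma 3 on $Y-y$, with $h=30\,\Phi(y,\cdot)$ and $\tau_j=L_j^{3/4}$. By (P3), this gives
$$\mathbb E\,q_{900}(y,R-y)\le e^{-15\Phi(y,Y-y)}.\tag{8}$$
The right side equals $e^{-15\beta_y}$ if $y\in Y$. By step 2, it is at most $L_y^{3/2}$ if $y\in Y_0\setminus Y$.

*Groups provide nearby seeds.* Call two nodes *linked* if one lies in the set $M$ of the other. Linked nodes have $q_t\le e^{-t\delta/2}\le\delta/3$. So $3t$ waves traverse a chain of at most three links with probability at least $1-\delta$. Since $(1-a)_+\le e^{-a}$, we also have:

> **(G)** For any fixed $W\subseteq V$, with probability at least $1-e^{-z'(W)}$ some group meeting $W$ contributes a seed. That seed is at most two links from $W$.

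*All mass is represented.* For $u\in V$ and $y\in Y$,
$$\mathbb E\,p_{4t}(u,R-y)\ge\tfrac13\,c_u(z|_{V\setminus N_y}).\tag{9}$$
To see this, condition on the first wave $B=\Pi(u)$. If $B$ meets some $N_j$ with $j\ne y$, then by (7) the next 15 waves reach the seed $j$ with probability at least $\frac34(1-e^{-3})>\frac13$. Otherwise $z'(B)\ge a/2$, where $a=z(B\setminus N_y)$. Then (G) gives success probability at least $(1-\delta)(1-e^{-a/2})\ge\frac13\min\{1,a\}$. This proves (9).

Now fix $v$. Call it *attached* if $v\in H$ or $p_{30}(v,Y)\ge\delta$. For attached $v$, put
$$\rho=\max\{r_v,\ln10\},\qquad D=\{y\in Y_0:L_y\le L_v\}.$$
Every $y\in D$ has $L_y\le e^{-\rho}\le L_v$. Moreover,
$$\Phi(v,D)\ge\rho/1400.$$
For $v\in H$, this follows from step 1. For $v\notin H$, it follows from $Y\subseteq D$ and $600\ln10<1400$. Put $K=30\cdot4200$.

**Case 1: $v$ is attached, and $\Phi(v,y)\le\rho/2800$ for all $y\in D\cap Y$.**

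By (P2) and (P3), $F_K(v,D)\ge3\rho$, and $F_K(v,D-y)\ge3\rho/2$ for each $y\in D\cap Y$. Use $K$ waves to reach a node of $D$. If that node lies in $Y$, use $K$ more waves to reach a different node of $D$.

Except with probability $2e^{-3\rho/2}$, we have now reached a node of $D\setminus Y$ or two nodes of $D\cap Y$. These waves are independent of $R$. By (8) in the first situation and (7) in the second, another 900 waves miss $R$ with probability at most $e^{-3\rho/2}$. The total failure probability is at most $3e^{-3\rho/2}\le e^{-\rho}\le L_v$.

**Case 2: $v$ is attached, and $\Phi(v,y)>\rho/2800$ for some $y\in D\cap Y$.**

This includes $v=y$. Put $\ell=q_2(v,y)$. By (P3),
$$q_{2K+2}(v,y)\le\ell e^{-3\rho}\le\ell L_v/100.$$
Since $2K+2+4t\le C$, it suffices to prove that
$$Q:=\mathbb E\,q_{4t}(\{v,y\},R)\le L_v(1-\ell/25).$$
The event $y\in R$ is independent of $R-y$, so
$$Q=(1-x_y)\,\mathbb E\,q_{4t}(\{v,y\},R-y).$$
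Recall also that $1-x_y\le e^{\beta_y}L_v$. There are three possibilities.

(a) If $\beta_y\ge\ell/24$, then (8) gives $Q\le L_ve^{-14\beta_y}\le L_ve^{-\ell/24}$.

(b) If $\beta_y<\ell/24$ and $c_u(z|_{V\setminus N_y})\ge\ell/4$ for some $u\in\{v,y\}$, then (9) gives $Q\le e^{\ell/24}L_v(1-\ell/12)\le L_ve^{-\ell/24}$.

(c) Otherwise, both values $c_u(z|_{V\setminus N_y})$ are below $\ell/4$. If $x_y=1$, then $Q=0$. If not, then $z(N_y)\le x_y$. For every $o$, (P4) gives $p_1(v,o)+p_1(y,o)\le2-\ell$. Adding (6) for $v$ and for $y$, and using $L_y\le L_v$ and $x_y\ge3/4$, we get
$$2(1-L_v)\le x_y(2-\ell)+\ell/2\le2x_y-\ell/4.$$
Hence $Q\le1-x_y\le L_v-\ell/8$.

Each possibility gives the required bound, since $e^{-\ell/24}\le1-\ell/25$ for $\ell\in[0,1]$.

**Case 3: $v$ is not attached.**

Here $L_v>1/10$ and $\pi:=p_{30}(v,Y)<\delta$. We must show $\mathbb E\,p_C(v,R)\ge1-L_v$, and a lower bound of $0.9$ would suffice.

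Step 5 provides a group $M_u$ that meets $M_v$ and has $z'(M_u)\ge z'(M_v)$. Every node of $M_u$ is at most three links from $v$. If $z'(M_u)\ge0.95$, this group alone gives probability at least $0.95(1-\delta)>0.9$. So assume $z'(M_u)<0.95$, and define
$$a=\sum_{o\in M_u\cap M_v}z'_o\,p_1(v,o),\qquad m_1=z'(M_u\setminus M_v),\qquad m_2=z'(M_v\setminus M_u),$$
$$w=z'|_{V\setminus(M_u\cup M_v)},\qquad s=c_v(w).$$
Note that $m_2\le m_1<1$.

We first bound the coverage claimed for $v$. Let $\bar\psi$ equal 1 on $N$ and $\psi$ elsewhere. Then $z'\ge(1-\bar\psi)z$ and $\bar\psi(o)\le2p_{15}(o,Y)$. Consequently,
$$c_v(z)\le c_v(z')+\mathbb E\max_{o\in\Pi(v)}\bar\psi(o)\le c_v(z')+2\pi.$$
By (6),
$$1-L_v\le a+\delta m_1+m_2+s+2\pi.\tag{10}$$

Next we bound the coverage achieved. Let $R^-$ be $R$ without the contribution of $M_u$, and put $\kappa=\mathbb E\,p_C(v,R^-)$. We may assume $\kappa<0.9$. The group $M_u$ contributes node $o$ with probability $z'_o$, and contributes nothing with probability at least $1/20$. Thus
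$$\mathbb E\,p_C(v,R)\ge a+(1-\delta)m_1+\kappa/20.\tag{11}$$
Since $m_2\le m_1$, comparing (10) and (11) leaves us to prove
$$2\delta m_2+2\pi+s\le\kappa/20.\tag{12}$$

Applying (G) to $M_v\setminus M_u$ gives $\kappa\ge(1-\delta)(1-e^{-m_2})\ge m_2/2$.

By (7) and (P3), $\kappa\ge\frac34p_{30\cdot600}(v,Y)\ge\frac34(1-e^{-600\pi})\ge200\pi$.

To handle $s$, let $W_i$ be the union of $i$ independent copies of $\Pi(v)$, and let $\phi_i=\mathbb E[1-e^{-w(W_i)}]$. Every node in the support of $w$ has $p_1(v,o)<\delta$. So for a fresh copy $B$ of $\Pi(v)$,
$$\mathbb E\big[\min\{1,w(B\setminus W_i)\}\mid W_i\big]\ge s-\delta\,w(W_i).$$
Using $1-e^{-x}\ge\frac12\min\{1,x\}$ and $xe^{-x}\le1-e^{-x}$, we obtain
$$\phi_{i+1}-\phi_i\ge\tfrac12\big(s(1-\phi_i)-\delta\phi_i\big).$$
Since $\phi_0=0$, it follows that
$$\phi_t\ge\frac{s}{s+\delta}\big(1-(1-\delta/2)^t\big)\ge(1-\delta)\frac{s}{s+\delta}.$$
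Applying (G) to $W_t\setminus(M_u\cup M_v)$ gives $\kappa\ge(1-\delta)^2s/(s+\delta)$. As $\kappa<0.9$, this forces $s\le10\delta$, and hence $\kappa\ge s/(12\delta)=50s$.

The left side of (12) is therefore at most $\kappa\left(\frac1{150}+\frac1{100}+\frac1{50}\right)\le\kappa/20$. This completes the last case. ∎

### 5.3 A Constant-Factor Approximation

It remains to find a fractional solution whose rounding fits the budget.

**Proof of Theorem 3.** Put $\gamma=\epsilon/(10n)$. For part 1, let
$$\mathcal K=\{(z,\bar L)\in[0,1]^{V}\times[0,1]^V:\ z(V)\le k,\ \bar L(V)\le n-\eta\}.$$
If $O$ is a feasible seed set, then the *target* $(\mathbf 1_O,q_1(\cdot,O))$ lies in $\mathcal K$. For part 2, replace the last constraint by $\bar L\le\theta$, and take the target to be $(\mathbb E\mathbf 1_O,\mathbb E\,q_1(\cdot,O))$.

We maintain a point $(z,\bar L)\in\mathcal K$ and apply two tests, with fresh samples in each iteration.

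*First test.* Form an empirical average $\hat c_v$ of $c_v$ for each $v$. With high probability it is accurate to within $\gamma$ at both the current point and the target. The test fails if, for some $v$, the convex function $1-\bar L_v-\hat c_v(z)$ exceeds $2\gamma$. At the target this function is at most $\gamma$, since $c_v(\mathbf 1_O)=p_1(v,O)$ and $c_v$ is concave.

If the test passes, then $L_v=\min\{1,\bar L_v+3\gamma\}$ satisfies (6), and $L_v\ge\gamma$.

*Second test.* Construct $Y$, the sets $N_y$ and the sets $M_v$ for this $L$, as in Algorithm 1. Each decision compares a probability with two thresholds that are at least $\gamma^{O(1)}$ and are a constant factor apart. Polynomially many samples therefore suffice.

Since $e^{\beta_y}\le1/\gamma$, we can also compute nonnegative lower estimates $\hat B_y$ of $e^{\beta_y}$ and $\hat\psi$ of $\psi$, each with error at most $\gamma/(2n)$. Holding these objects fixed, define the convex function
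$$\Delta(z,\bar L)=\sum_{y\in Y}\big(1-\hat B_y\bar L_y-z(N_y)\big)_+-\sum_{o\notin N}\hat\psi(o)z_o.$$
By Theorem 1, and convexity in part 2, $\Delta$ is at most $\gamma$ at the target. The test fails if $\Delta$ exceeds $2\gamma$ at the current point.

*Termination.* A failed test supplies a convex function whose current value exceeds its value at the target by more than $\gamma$. It has a subgradient $g$ at the current point with $\|g\|^2\le\Gamma:=2n/\gamma^2$. Move by $-\gamma g/\Gamma$ and project onto $\mathcal K$. The squared distance to the target drops by at least $\gamma^2/\Gamma$. Initially it is at most $2n$, so both tests pass after at most $4n^2/\gamma^4$ moves. If they do not, we report that no target exists.

*The budget.* When both tests pass, complete Algorithm 1 with
$$x_y=\min\big\{1,\max\{z(N_y),\,1-\hat B_yL_y\}\big\},\qquad z'_o=(1-\hat\psi(o))z_o\quad(o\notin N).$$
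These choices meet the conditions of steps 3 and 4. The sets $N_y$ are disjoint and $L\ge\bar L$, so
$$x(Y)+z'(V)\le z(V)+\Delta(z,\bar L)\le k+2\gamma.$$

In each group $g$ of positive mass, draw a representative proportionally to $z'$ and give it the value $\min\{1,z'(g)\}$. Give each $y\in Y$ the value $x_y$, and all other nodes the value 0. Independent rounding of the resulting random vector $\xi$ has the same distribution as $R$. Decrease its coordinates by a total of at most $2\gamma$ so that $\xi(V)\le k$. This raises each node's failure probability by at most $2\gamma$.

Now apply randomized pipage rounding. While two coordinates are fractional, shift mass between them until one becomes integral, choosing the direction so that the mean shift is zero. The failure probability of $v$ under independent rounding is
$$\mathbb E\prod_{o\in\Pi^C(v)}(1-\xi_o).$$
It is concave along each such shift, so its expectation does not increase. Round up the last fractional coordinate, if there is one. Since $k$ is an integer, the resulting set $S$ has $|S|\le k$. By Lemma 4,
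$$\mathbb E\,q_C(v,S)\le L_v+2\gamma\le\bar L_v+5\gamma\qquad\text{for every }v.$$
This proves part 2.

For part 1, summing over $v$ gives $\mathbb E\,\sigma_C(S)\ge\eta-\epsilon/2$. As $\sigma_C\le n$, one draw has $\sigma_C(S)\ge\eta-3\epsilon/4$ with probability at least $\epsilon/(4n)$. Make polynomially many draws, estimate each spread to within $\epsilon/8$, and return the best. ∎

**Proof of Theorem 4.** Take $S$ from part 1 of Theorem 3. Lemma 1 gives $\sigma^{CT}(S)\ge\eta-\epsilon$.

Put $u_v=q_C(v,S)$. By Lemma 1 and (P3),
$$\sigma^{2CT}(S)\ge\sum_v(1-u_v^2)=\sigma_C(S)+\sum_vu_v(1-u_v).$$
Suppose $\sigma^{2CT}(S)<\eta$. Then $\eta-\epsilon\le\sigma_C(S)<\eta$ and $\sum_vu_v(1-u_v)<\epsilon$. For $A=\{v:u_v\le1/2\}$, it follows that
$$\sum_{v\in A}u_v+\sum_{v\notin A}(1-u_v)<2\epsilon.$$
Thus $|A|$ is within $2\epsilon$ of $\sigma_C(S)$, and so within $3\epsilon$ of $\eta$. By Lemma 1 and a union bound, all of $A$ is active at time $CT$ with probability at least $1-2\epsilon$. ∎

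## 6 Conclusions

On undirected networks with persistent influence, MINTIME can be approximated within a constant factor without exceeding the budget. The constant does not grow with the required accuracy. The algorithm seeds a separated family of nodes that must be reached reliably, and Theorem 1 shows that the fractional solution can pay for them.

The best possible time factor lies between 2 and our constant, and we leave it open. We also do not know whether the result extends to nonuniform seed costs, since our rounding moves seeds between nodes. A third question is whether the expected time until $\eta$ nodes are active can be approximated within a constant factor.

## Appendix A Proof of Lemma 3

By monotonicity, we may assume that $j$ is omitted with probability exactly $\tau_j$. Let $\mu$ be the law of $R$, put $Z=\mathbb E\,e^{-h(R)}$, and define $\nu(A)=\mu(A)e^{-h(A)}/Z$. Then
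$$-\ln Z=\mathbb E_\nu h+\mathrm{KL}(\nu\|\mu).$$

Generate two samples $R_1,R_2$ from $\nu$, one element at a time. Let $\pi_{i,j}$ be the conditional probability that $R_i$ omits $j$, given its own earlier choices. Couple the two choices so that both omit $j$ with probability $(\pi_{1,j}+\pi_{2,j}-1)_+$. This is at most $(\pi_{1,j}-\frac12)_++(\pi_{2,j}-\frac12)_+$.

For $\tau\le1/4$, binary relative entropy satisfies
$$\mathrm{kl}(\pi,\tau)\ge\big(\pi\ln(1/\tau)-\ln2\big)_+\ge(\pi-\tfrac12)_+\ln(1/\tau).$$
The chain rule and the hypothesis $h(\{j\})\le\ln(1/\tau_j)$ now give
$$\mathbb E\sum_{j\notin R_1\cup R_2}h(\{j\})\le\sum_{i=1}^2\sum_{j\in J}\mathbb E\,\mathrm{kl}(\pi_{i,j},\tau_j)=2\,\mathrm{KL}(\nu\|\mu).$$
By subadditivity,
$$h(J)\le h(R_1)+h(R_2)+\sum_{j\notin R_1\cup R_2}h(\{j\}).$$
Taking expectations yields $h(J)\le-2\ln Z$. ∎
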